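# The Approximation Threshold of All-or-Nothing Group Packing

Claude

*Autonomous unpublished manuscript*

## Abstract

In *all-or-nothing group packing*, items that are partitioned into groups must be placed in $m$ identical bins. A bin takes at most one item of each group, and a group pays its profit only if all of its items are placed. We ask how the best approximation ratio depends on a constant $\alpha$ such that each group has at most $\alpha m$ items. The known ratio, due to Adany et al., is $2(1+1/\lfloor 1/\alpha\rfloor)+\varepsilon$ for $\alpha\le 1/2$.

If $1/\alpha$ is not an integer, we show that the threshold is $1+1/\lfloor 1/\alpha\rfloor$. This ratio is attained up to any $\varepsilon>0$ in polynomial time, and every smaller ratio is NP-hard.

If $\alpha=1/q$ for an integer $q$, the threshold takes a value of its own, $(2q+1)/(2q-1)$. Every smaller ratio is again NP-hard, and we attain this ratio up to $\varepsilon$ in quasi-polynomial time. The threshold is thus $3/2$ just below $\alpha=1/2$, it is $5/3$ at $\alpha=1/2$, and it is $2$ just above. For $\alpha=1/q$ with $q\ge2$, the ratio we prove in polynomial time is $q/(q-1)+\varepsilon$.

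## 1 Introduction

An advertiser pays for a campaign only if every spot is aired, and wants the spots to appear in different commercial breaks. Adany et al. [1] modeled this by the *all-or-nothing generalized assignment problem* (AGAP). They singled out the case in which a campaign has a fixed price, whichever breaks it receives.

Formally, in *all-or-nothing group packing* there are $m$ bins of unit capacity and $N$ items, partitioned into groups $G_1,\dots,G_n$. Item $\ell$ has a rational size $s_\ell\in(0,1]$, and $G_i$ has profit $P_i>0$. A set $S$ of groups *fits* if all of its items can be placed so that no bin is overloaded and no bin receives two items of one group. We seek such a set maximizing $P(S)=\sum_{G_i\in S}P_i$, and we denote the maximum by $OPT$. For a constant $\alpha\in(0,1]$, let $\mathrm{GP}(\alpha)$ be the restriction to instances in which every group has at most $\alpha m$ items.

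Any $\gamma=\lfloor1/\alpha\rfloor$ groups fit, since each of their items can have its own bin. For $\alpha\le1/2$, the algorithm of [1, Theorem 4.1] compares this solution with one that uses half of the total capacity. Its ratio is $2(\gamma+1)/\gamma+\varepsilon$. We ask whether the factor 2 is needed, whether the steps in this bound belong to the problem or to the algorithm, and what happens for $\alpha>1/2$.

### 1.1 Our Results

Define
$$
\rho(\alpha)=\begin{cases}1+\dfrac1{\lfloor1/\alpha\rfloor}&\text{if }1/\alpha\text{ is not an integer,}\\[2mm] \dfrac{2q+1}{2q-1}&\text{if }\alpha=1/q\text{ for an integer }q.\end{cases}
$$

**Theorem 1.1** *Fix $\alpha\in(0,1]$ and $\varepsilon>0$.*

1. *It is NP-hard to approximate $\mathrm{GP}(\alpha)$ within $\rho(\alpha)-\varepsilon$.*
2. *If $1/\alpha$ is not an integer, there is a deterministic polynomial-time $(\rho(\alpha)+\varepsilon)$-approximation.*
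3. *If $\alpha=1/q$, there is a deterministic quasi-polynomial-time $(\rho(\alpha)+\varepsilon)$-approximation. For $q\ge2$ there is also a deterministic polynomial-time $(\frac q{q-1}+\varepsilon)$-approximation.*

| $\alpha$ | Ratio in [1] | Polynomial time | Quasi-polynomial time | NP-hard below |
|---|---|---|---|---|
| $(1/4,1/3)$ | 8/3 | 4/3 | 4/3 | 4/3 |
| $1/3$ | 8/3 | 3/2 | 7/5 | 7/5 |
| $(1/3,1/2)$ | 3 | 3/2 | 3/2 | 3/2 |
| $1/2$ | 3 | 2 | 5/3 | 5/3 |
| $(1/2,1)$ | – | 2 | 2 | 2 |
| $1$ | – | – | 3 | 3 |

Table 1: The bounds for $\alpha>1/4$, omitting $\varepsilon$.

Unless NP has quasi-polynomial-time algorithms, $\rho(\alpha)$ is therefore the exact quasi-polynomial-time threshold for every $\alpha$. We do not determine the polynomial-time threshold at the points $\alpha=1/q$. Our results concern identical bins and profits that do not depend on the bins.

Section 2 develops common tools. Sections 3 and 4 give the two algorithms, and Appendix A gives the hardness results.

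**Technical Contribution.** Suppose that $\gamma\alpha<1$. We show that a constant fraction of the bins of any solution can be emptied. The cost is one group outside the $\gamma-1$ most profitable ones, plus an arbitrarily small share of the profit. The empty bins then absorb all rounding errors.

At $\alpha=1/q$ this fails for $\gamma=q$. Indeed, $q-1$ groups may block all but $m/q$ bins, and every other group may then have to visit every remaining bin. We show that the other groups split into exactly three kinds: one distinguished group, polylogarithmically many other expensive groups, and the cheap groups. Each kind can be packed almost optimally next to the $q-1$ groups, *without extra bins*. It is NP-hard to gain by combining kinds. This three-way split accounts for the value $(2q+1)/(2q-1)$.

### 1.2 Related Work

To our knowledge, the bound of [1] is the best previously published one for $\mathrm{GP}(\alpha)$. That paper also gives a randomized approximation scheme for a fixed number of bins, and hardness results for unequal bins. Our reductions borrow its device of rapidly changing scales [1, Theorem A.5].

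Chen and Zhang [3] studied the variant in which items of one group may share a bin and each group has total size at most $\delta m$. They obtained the tight ratio 2 for $1/3<\delta\le2/3$, and ruled out constant ratios for $\delta>2/3$. Kulik et al. [13] treated that variant with bin-dependent profits.

When all groups must be packed, Das and Wiese [4] gave an approximation scheme for the makespan. Doron-Arad, Kulik and Shachnai [6, 7] gave asymptotic schemes for the number of bins. Lemma 3.2 below is a variant of the structural part of [6]. It uses linear grouping [9], the distinction between heavy and light groups from [4, 6], and the eviction of items from [6].

We also use guessing followed by a basic LP solution [10], geometrically growing blocks of bins in the spirit of [2, 14], and iterated rounding as in [8, 12].

## 2 Packing by Templates

Throughout, $\varepsilon\le1/10$ and $1/\varepsilon$ is an integer. The constant in $O(\varepsilon)$ depends at most on $\alpha$. Other constants may also depend on $\varepsilon$, and "polylog" means bounded by a polynomial in $\log N$. We assume $N\ge2$ and $m\le N$, since otherwise the instance is trivial. *Guessing* means trying all possibilities and keeping the best feasible outcome. Randomness appears only in existence proofs.

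**Definition 2.1** A *template* is a list of *classes*. A class $C$ has an integer *multiplicity* $m_C$ and a nonempty list of *compartments*. These are any number of *slots* and at most one *pool*. Each compartment has a *size*, and a pool also has a *volume* $V$. The *width* of $C$ is the sum of the sizes of its compartments and the volume of its pool. An assignment of items to compartments is *conforming* if:

- **(T1)** no item is larger than the size of its compartment;
- **(T2)** each class $C$ receives at most $m_C$ items of each group;
- **(T3)** each slot of $C$ receives at most $m_C$ items, and its pool receives total size at most $Vm_C$.

The same definition applies to fractional assignments. An assignment is *$\beta$-conforming* if these conditions hold with the bounds in (T3) multiplied by $\beta$.

The next lemma extends the balanced coloring of [1].

**Lemma 2.1** *A conforming integral assignment yields, in polynomial time, a packing in which each class $C$ uses $m_C$ bins of load at most its width. In particular, items of size at most $\tau$ and total size at most $(1-\tau)b$, with at most $b$ items per group, fit into $b$ bins.*

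**Proof:** Sort the items in the pool of $C$ by non-increasing size and cut them into chunks of $m_C$ items. The largest item of a chunk is at most the average of the preceding chunk. Hence the chunk maxima sum to at most the size of the pool plus $V$.

Form a bipartite multigraph with the groups on one side, the slots and chunks of $C$ on the other, and one edge per item. Its degrees are at most $m_C$, so by König's theorem it has a proper edge coloring with $m_C$ colors. Each color is a bin. ∎

**Lemma 2.2** *Let a template with $D$ compartments be given, with disjoint sets of groups $F$ and $L$. Suppose that every group of $L$ has profit at most $p$, and let $S\subseteq L$ be unknown. The following can be done in polynomial time.*

*(a) If $S$ has a $\beta$-conforming fractional assignment, where $\beta\ge1$, find $S'\subseteq L$ with $P(S')\ge P(S)/\beta-Dp$ and a conforming integral assignment of $S'$.*

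*(b) If $F\cup S$ has a conforming fractional assignment, find $S'\subseteq L$ with $P(S')\ge P(S)-Dp$ and a conforming integral assignment of all but $2D^2$ items of $F\cup S'$.*

**Proof:** For (a), take $F=\emptyset$. Let $Q_i$ be the polytope of fractional assignments of $G_i$ that satisfy (T1) and (T2). It is a transportation polytope, and hence integral.

Choose $y_i\in[0,1]$ and $x^i\in y_iQ_i$ for $G_i\in L$, and $x^i\in Q_i$ for $G_i\in F$. Maximize $\sum_{G_i\in L}P_iy_i$ subject to the $D$ constraints (T3). The optimum is at least $P(S)/\beta$ in (a), and at least $P(S)$ in (b).

The feasible region is a product of integral polytopes, one per group, cut by $D$ inequalities. An optimal vertex lies in a face of the product of dimension at most $D$. Hence at most $D$ groups are not integral. Discard those that belong to $L$.

For each non-integral group of $F$, consider the points of $Q_i$ that use each compartment no more than $x^i$ does, and move to a vertex of this polytope. Apart from nonnegativity and one equation per item, there are at most $2D$ constraints. So at most $2D$ items are split, and we omit them. ∎

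**Corollary 2.3** *Profit $(1-\varepsilon)OPT$ can be obtained in time $N^{O(m^2/\varepsilon)}$ times a polynomial in the input length.*

**Proof:** Guess the $m/\varepsilon$ most profitable groups of an optimal solution (all of them, if there are fewer) and their placement. Make each bin a class of multiplicity 1, with a pool of size 1 whose volume is the free space in the bin. A conforming assignment is then itself a packing. Apply Lemma 2.2(a) to the other groups whose profit is at most the smallest guessed profit. ∎

## 3 Approximation Algorithm for $\gamma\alpha<1$

In this section $\gamma\ge1$ is an integer and $\eta=1-\gamma\alpha>0$. We first show that a profitable solution leaves many bins empty. We then show how to find one.

### 3.1 Freeing phase

To *offer* an item $\ell$ to a bin means the following. If the bin has no item of the same group, insert $\ell$. Otherwise, the larger of the two items stays in the bin and the smaller one is *returned*. The load grows by at most $s_\ell$, and a returned item is no larger than either of the two.

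**Lemma 3.1** *There are constants $\delta_0>0$ and $m_0$ with the following property. Suppose that $m\ge m_0$ and that $S$ fits into $m$ bins. Let $p$ be the $\gamma$-th largest profit in $S$, or $0$ if $|S|<\gamma$. Then some $S'\subseteq S$ with $P(S')\ge(1-2\varepsilon)P(S)-p$ fits into $(1-\delta_0)m$ bins.*

**Proof:** Fix a packing of $S$, and let $A$ consist of its $\gamma-1$ most profitable groups (or all of $S$, if it is smaller). Greedily divide $S\setminus A$ into at most $1/\varepsilon$ *parts*, each of profit at most $\varepsilon P(S)+p$.

Let $\sigma$ be the larger of $\varepsilon/2$ and the size of the $\lceil\eta m/2\rceil$-th largest item of $S\setminus A$, if that item exists. Otherwise let $\sigma=\varepsilon/2$. Call a bin *ordinary* if it contains no item of $A$ and no item larger than $\sigma$. The number $m_1$ of ordinary bins satisfies
$$m_1\ge m-(\gamma-1)\alpha m-\eta m/2=(\alpha+\eta/2)m .$$

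**Case 1: $\sigma=\varepsilon/2$.** Discard the part with the largest total size in the ordinary bins. The items left there have total size at most $(1-\varepsilon)m_1$. By Lemma 2.1 they fit into $\lceil\max\{\alpha m,(1-\varepsilon/2)m_1\}\rceil$ bins. This frees at least $\varepsilon\eta m/4-1$ bins.

**Case 2: $\sigma>\varepsilon/2$.** Some part has at least $\varepsilon\eta m/2$ items of size at least $\sigma$, and a bin holds fewer than $2/\varepsilon$ of these. Discard this part. We obtain a set $F$ of $\lfloor\varepsilon^2\eta m/4\rfloor$ bins, each of load at most $1-\sigma$.

At least $(\alpha+\eta/4)m$ ordinary bins lie outside $F$. Choose a uniformly random set $J$ of $n_1=\lfloor\varepsilon|F|/6\rfloor$ of them. The number of items that a given group has in $J$ is hypergeometric, with mean at most $(1-\eta/4)n_1$ and variance at most $n_1/4$. By Chebyshev's inequality, it exceeds $n_2=\lfloor(1-\eta/8)n_1\rfloor$ with probability at most $16/(\eta^2n_1)$. This is at most $\varepsilon$ for large $m$. Fix $J$ so that the groups exceeding $n_2$ have total profit at most $\varepsilon P(S)$, and discard them.

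Using Next Fit, split each bin of $J$ into at most $2/\sigma+1\le6/\varepsilon$ bundles of total size at most $\sigma$. Map the bundles to $F$ by a uniformly random injection, and offer each item to the bin of its bundle. No bin of $F$ overflows.

Let $\mu_i$ be the average, over the bins of $F$ before the offers, of the size of the item of $G_i$ in the bin (zero if there is none). Then $\sum_i\mu_i\le1-\sigma$. An offer from $G_i$ returns expected size at most $\mu_i$, and $G_i$ makes at most $n_2$ offers. So for some injection the returned items have total size at most $(1-\sigma)n_2$. Each has size at most $\sigma$, and there are at most $n_2$ per group. By Lemma 2.1 they fit into $n_2$ bins. This frees at least $\eta n_1/8=\Omega(m)$ bins. ∎

### 3.2 Selection phase

**Lemma 3.2** *Let $t=1/\delta\ge2$ be an integer constant. If $S$ fits into $b\le m$ bins, then it has a conforming fractional assignment to a template with $O(1)$ compartments, widths at most 1, and total multiplicity at most $(1+4\delta)b+O(1)$. The template belongs to a list that can be generated in polynomial time.*

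**Proof:** Let $H=t+t^2$. The $H$ largest items of a bin (all of them, if there are fewer) form its *head*, and the others form its *tail*. A group is *heavy* if it has more than $\delta^2b/H$ head items, and *light* otherwise. There are at most $H^2/\delta^2$ heavy groups.

**1. Rounding the heads.** Sort the head items of each heavy group by non-increasing size, and cut them into *runs* of length $\lceil\delta^3b/H^2\rceil$. Do the same with the head items of all light groups together, using length $\lceil\delta b\rceil$. There are $O(1)$ runs. The first runs of these sequences contain at most $2\delta b+O(1)$ items. Give these items a class with one slot of size 1, whose multiplicity is their number.

Bins whose heads meet the same sequence of runs form a class $C$. It has one slot for each head position, and the size of this slot is that of the smallest item in the corresponding run. If this run has length $r$, send to the slot a fraction $m_C/r$ of each item of the next run in the same sequence. This assigns all remaining head items, with at most $m_C$ per slot. Keep a fraction $1-\delta$ of each tail item in its own class, and *export* the rest.

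We check (T2). If $C$ has a slot for a run of a heavy group, then it has exactly one such slot, and that group has no tail item in $C$. Otherwise the heavy group has only tail items in $C$. A light group sends at most $\delta m_C/H$ items to each slot, and keeps at most $(1-\delta)m_C$ tail items. So (T2) holds in all cases.

**2. Making room for the tails.** Replace $C$ by $t$ classes of multiplicity $\lceil m_C/t\rceil$, each receiving a $\delta$ fraction of everything assigned to $C$. In the $v$-th of them, delete the slots in positions $vt+1,\dots,vt+t$ and export their contents.

Let $R$ be 1 minus the total size of the remaining slots. For any bin of $C$ with a nonempty tail, $R$ is at least the total size of its tail and of $t$ of its head items. So each tail item has size at most $\delta R$, and each tail has total size at most $R$. The kept tail items can therefore be assigned to a pool of size $\delta R$ and volume $(1-\delta)R$.

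**3. Packing the exports.** Exported items have size at most $\delta$, and at most a $\delta$ fraction of any item is exported. A class of multiplicity $\lceil2\delta b\rceil$, with a pool of size $\delta$ and volume $1-\delta$, takes them all.

Every size and volume above is determined by at most $H$ item sizes. This gives the polynomial list. ∎

Let $S'$ be the set that Lemma 3.1 obtains from an optimal solution. Apply Lemma 3.2 to it with $b=\lfloor(1-\delta_0)m\rfloor$ and a constant $\delta\le\delta_0/8$. Let $D$ bound the number of compartments. Once $m$ exceeds a constant, the total multiplicity is at most $m-2D^2$.

> **Algorithm 1**
> 1. If $m$ is below this constant or below $m_0$, apply Corollary 2.3 and go to Step 5.
> 2. Guess the template, and the set $F$ of the $D/\varepsilon$ most profitable groups of $S'$.
> 3. Let $L$ consist of the other groups whose profit is at most the smallest profit in $F$. If $|S'|<D/\varepsilon$, take $F=S'$ and $L=\emptyset$.
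> 4. Apply Lemmas 2.2(b) and 2.1, and give each omitted item its own bin.
> 5. Return the better of the packing found and the $\gamma$ most profitable groups.

Step 4 loses at most $\varepsilon P(F)$ relative to $S'$. We obtain the following.

**Theorem 3.3** *Suppose that $\gamma\alpha<1$, and let $p$ be the $\gamma$-th largest profit in an optimal solution (zero if there is none). Algorithm 1 runs in polynomial time and obtains profit at least*
$$\max\{\gamma p,\ (1-3\varepsilon)OPT-p\}\ \ge\ \frac{\gamma}{\gamma+1}(1-3\varepsilon)OPT.$$

Taking $\gamma=\lceil1/\alpha\rceil-1$ proves both polynomial-time claims of Theorem 1.1.

## 4 Approximation Algorithm for $\alpha=1/q$

Let $k=\lfloor m/q\rfloor$, so that every group has at most $k$ items. Fix an optimal packing. We may assume that it has more than $q$ groups, since otherwise the $q$ most profitable groups are optimal.

Let $A$ be the set of its $q-1$ most profitable groups. Let $E$ be the next $K$ most profitable groups, or all remaining groups if there are fewer. Here $K$ is a polylog number that we fix in Section 4.3. Call the groups of $E$ *expensive*, and the remaining groups of the optimal packing *cheap*. The algorithm guesses $A$ and $E$.

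### 4.1 Expensive groups

**Lemma 4.1** *Suppose that $r$ groups fit into at most $N$ bins with given capacities. Then all but $O(r^2\log N)$ of their items can be packed, in time $N^{O(r)}$ times a polynomial in the input length.*

**Proof:** A *configuration* of a bin is a possibly empty set of items from distinct groups that fits into it. Find a basic solution of the LP in which the configurations of each bin have total weight 1 and each item is covered exactly once. It has at most $2N$ nonzero variables.

Let $s$ be the number of fractional variables, and repeat the following while $s>8r$. For each group, sort the fractional variables whose configuration contains an item of the group by the size of that item, and cut this order into blocks of $4r$. Changing only fractional variables, move to a basic nonnegative solution that preserves the sum over each block and the sum over each bin.

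There are at most $s/4+r$ blocks, and at most $s/2$ bins with fractional variables. So $s$ drops below $7s/8$. For any group and any threshold, consider the total weight of the configurations that hold an item of the group of size at least the threshold. Only one block straddles the threshold, so this weight changes by at most $4r$ in a round.

After $O(\log N)$ rounds, give each remaining fractional bin any configuration in its support. Each of the above weights has changed by at most $d=O(r\log N)$ in total. Omit the $d$ largest items of each group. Its other items can then be placed, in sorted order, into the places that the chosen configurations reserve for the group. ∎

**Lemma 4.2** *For some $G^*\in E$, a packing of $(A\cup E)\setminus\{G^*\}$ can be found in quasi-polynomial time.*

**Proof:** Let $d$ bound the number of items omitted by Lemma 4.1 for $K+q$ groups, and put $z=K^2d$. Choose $G^*\in E$ whose $z$-th largest item is as large as possible, and let $\sigma$ be the size of that item. If every group of $E$ has fewer than $z$ items, take $\sigma=0$ and any $G^*\in E$.

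Restrict the optimal packing to $(A\cup E)\setminus\{G^*\}$. If $\sigma>0$, let $F$ be the bins that held the $z$ largest items of $G^*$. They now have load at most $1-\sigma$. If $\sigma=0$, let $F=\emptyset$.

Let $Z$ consist of $F$ and all bins that hold an expensive item larger than $\sigma$. Then $|Z|\le(K+1)z$. For $G\in E$, let $\Delta_G$ be the number of items of $A\cup\{G\}$ in bins outside $Z$, minus $m-|Z|$. Since $qk\le m$, we have $\Delta_G\le|Z|$.

While some $\Delta_G$ is positive, some bin outside $Z$ holds two items of $A\cup\{G\}$, at least one of which belongs to $A$. Adding this bin to $Z$ lowers $\Delta_G$ and raises no other $\Delta_{G'}$. We end with $|Z|\le(K+1)^2z$ and
$$\Delta_G\le0\quad\text{for all }G\in E.\tag{1}$$

Guess $G^*$, $F$ and the contents of $Z$. Apply Lemma 4.1 to the remaining items and bins. At most $d$ items are left unplaced, and we insert them in two steps.

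**1. Items of $A$.** By (1), while such an item is unplaced, some bin outside $Z$ has no item of $A$. Empty that bin and put the item there. Afterwards at most $Kd$ items are unplaced. All of them are expensive and have size at most $\sigma$.

**2. Expensive items.** Let $\ell\in G$ be unplaced. By (1), some bin $j\notin Z$ has no item of $A\cup\{G\}$. Take out its contents. Together with $\ell$, they form at most $K$ items of distinct groups, each of size at most $\sigma$.

Choose $K$ bins of $F$ that have not been used in this step, and offer each item to a different one. Averaged over the $K$ cyclic shifts of this assignment, the total returned size is at most the average load of these bins. So for some shift the returned items fit into $j$, and we put them there.

Returned items have size at most $\sigma$, and no group gains items outside $Z$. Hence the step can be repeated. The $z=K^2d$ bins of $F$ suffice for all insertions. ∎

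### 4.2 Cheap groups

Remove $E$ from the optimal packing. Define the *capacity* $c_j$ of bin $j$ as 1 minus the total size of its items from $A$. From now on, the contents of a bin are its cheap items. We build a template for them, losing only an $O(\varepsilon)$ share of their profit and polylog further groups.

**Heads and tails.** Discard each cheap group independently with probability $\varepsilon$. List the items of each bin by non-increasing size. The surviving items before the $(1/\varepsilon)$-th discarded item form the *head*, and the other survivors form the *tail*. If fewer than $1/\varepsilon$ items are discarded, all survivors are in the head.

The items of a bin are discarded independently. So for some $H=O(\log N)$, a given head has more than $H$ items with probability at most $1/(3m)$. By a union bound and Markov's inequality, we can fix an outcome in which every head has at most $H$ items and at most a $3\varepsilon$ share of the cheap profit is discarded.

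For any $c\ge c_j$, let $R_j$ be $c$ minus the total size of the head of bin $j$. A nonempty tail is preceded by $1/\varepsilon$ discarded items. Hence:
$$\text{the tail has total size at most }R_j,\text{ and each of its items has size at most }\varepsilon R_j.\tag{2}$$

**Lemma 4.3** *Let $\zeta\le\varepsilon$ be a positive constant such that $1/\zeta$ is an integer. There is a polylog number $b_1$ with the following property. Let $B$ be a set of bins with largest capacity $c$. There is $X\subseteq B$, with $|X|\le2|B|/3$ if $|B|>b_1$, such that after polylog groups are discarded, the items in $B$ split fractionally into the tails of $X$, a kept part and an exported part, where:*

*(a) The kept part has a $(1+O(\varepsilon))$-conforming assignment to a template with polylog compartments, widths at most $c$, and total multiplicity $(1-\zeta)(|B|-|X|)$.*

*(b) The exported part consists of tail items of $B\setminus X$. The exported fraction of each is at most $(1+O(\varepsilon))\zeta$, and at most $2\zeta$.*

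*(c) Suppose that a group is absent from $g$ bins of $B$. Its exported amount plus its number of tail items in $X$ is at most $\zeta(|B|-|X|)+|X|-\zeta g/2$.*

**Proof:** Let $M$ be a sufficiently large multiple of $1/\varepsilon$ of order $H^2\log N$, and let $\theta=\zeta/(2M)\le\varepsilon\zeta$. Put
$$n_1=1/\varepsilon,\qquad n_{t+1}=n_t+\lfloor\varepsilon n_t\rfloor,\qquad b_t=n_tM/\zeta .$$
Then $(1+\varepsilon/2)b_t\le b_{t+1}\le(1+\varepsilon)b_t$.

Sort $B$ by non-decreasing $R_j$ and cut it into *cells* $X_1,\dots,X_T$. Cell $X_t$ has $b_t$ bins, except that the last cell may be shorter. Thus $T=O(\log N)$. Let $X=X_T$. If $|B|>b_1$, then $|X|\le2b_{T-1}\le2(|B|-|X|)$, as required.

Discard every group with a head item in $X_1$. For each $t<T$, also discard every group with more than $\theta b_t$ head items in $X_{t+1}$. This discards at most $Hb_1+2HT/\theta$ groups.

For each $t<T$, we pack the tails of $X_t$ together with the heads of $X_{t+1}$. Let $R=\max_{j\in X_t}R_j$. By the sorting, each of these heads has total size at most $c-R$. Create $M$ classes of multiplicity $\mu=(1-\zeta)b_t/M$, each with a pool of size $\varepsilon R$ and volume $(1-\varepsilon)R$.

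**1. Heads.** Sample $M'=(1-\varepsilon)M$ bins of $X_{t+1}$, uniformly and with replacement. Give $M'$ of the classes slots that copy the sampled heads. Give each of the other $\varepsilon M$ classes a single slot of size $c-R$. All widths are at most $c$.

For a position $i\le H$ and a size $s$, consider the fraction of heads whose $i$-th item exists and has size at least $s$. At most $N$ pairs $(i,s)$ are relevant. By Hoeffding's inequality and a union bound, we can fix a sample in which all of these fractions are at least their values in $X_{t+1}$ minus $\varepsilon/H$.

Let each copied slot take $|X_{t+1}|/M'$ items. For each position, omit the largest items up to a fractional amount of $\varepsilon|X_{t+1}|/H$. The others can be assigned, in sorted order, to the copied slots of that position. Spread the omitted items evenly over the $\varepsilon M$ single slots. Each slot then receives at most $|X_{t+1}|/M'\le(1+O(\varepsilon))\mu$ items.

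**2. Tails.** Fix a group. Let $x_t$, $y_t$ and $g_t$ count the bins of $X_t$ in which it has a head item, a tail item and no item, respectively. We have $x_1=0$ and $x_{t+1}\le\theta b_t\le\varepsilon\mu$. Export an amount
$$e_t=\max\{0,\ y_t+x_{t+1}-(1-\zeta)b_t\},$$
by taking the same fraction of each of its tail items in $X_t$. Distribute the rest of each such item over the $M$ pools. The share of a pool is proportional to $\mu$ minus the amount of the group's head items in that class.

Since $y_t-e_t\le M\mu-x_{t+1}$, condition (T2) holds. Each pool receives at most a fraction $1/((1-\varepsilon)M)$ of any tail item. By (2), it therefore satisfies (T1) and receives total size at most $Rb_t/((1-\varepsilon)M)\le(1+O(\varepsilon))(1-\varepsilon)R\mu$. This proves (a).

If $e_t>0$, then $y_t\ge(1-\zeta-\theta)b_t$ and $e_t\le(\zeta+\theta)b_t$. The exported fraction is at most $(1+\varepsilon)\zeta/(1-2\varepsilon)$, which proves (b).

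Finally, for $t<T$ we have $y_t=b_t-x_t-g_t$, and hence
$$e_t\le\zeta b_t+x_{t+1}-x_t-\zeta g_t/2 .$$
Here we use that the right side is nonnegative, because $x_t\le\zeta b_t/2$ and $g_t\le b_t$. Sum over $t<T$ and add $y_T=|X|-x_T-g_T$. The terms $x_t$ telescope, and (c) follows. ∎

**Lemma 4.4** *There is a polylog number $D$, independent of $K$, with the following property. Let $S$ be the set of cheap groups, and let $p$ be the smallest profit in $E$. If $m\ge D$, then in quasi-polynomial time we can pack $A$ together with other groups of total profit at least $(1-O(\varepsilon))P(S)-Dp$.*

**Proof:** The groups of $A$ have at most $(q-1)k\le m-k$ items. Choose $k$ bins that contain none of them, and call these bins the *base*. If $q=1$, all bins are in the base, and Steps 2 and 5 below are void.

**1. The base.** Apply Lemma 4.3 to the base with $\zeta=\varepsilon$, obtaining a set $X_0$. The remaining
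$$m_{\mathrm o}=\varepsilon(k-|X_0|)+|X_0|\ge\varepsilon k$$
bins of the base form the *open class*. It has a pool of size $\varepsilon$ and volume $1-\varepsilon$. This pool receives the tails of $X_0$ and all exports, including those of Step 2.

**2. The other bins.** Number them $1,\dots,m-k$ by non-increasing capacity, and put $\delta=\varepsilon^2/q$. Choose a polylog integer $w$ that exceeds both the number $b_1$ for $\zeta=\delta$ and the bound of Lemma 4.1 for $q-1$ groups. Let $z=6w/\delta$. We require $D\ge2z$, so that $m-k\ge z$.

Discard the at most $Hz$ groups with a head item in the first $z$ bins. Turn each bin $j'\le(1-\delta)z$ into a class of multiplicity 1, with a pool of size $\varepsilon c_{j'}$ and volume $(1-\varepsilon)c_{j'}$. From each bin $j\le z$, send to this pool a fraction of every item equal to the length of
$$[j'-1,j']\cap[(1-\delta)(j-1),(1-\delta)j].$$
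Export the remaining $\delta$ fraction of each item. The length above is positive only if $j\ge j'$, and for each $j'$ the lengths sum to 1. By (2), this assignment is $1/(1-\varepsilon)$-conforming. Set aside $w$ of the $\delta z$ bins that remain unused among the first $z$.

Cut the later bins into consecutive *levels*. A level that starts after $s$ bins has $\lfloor\delta s/6\rfloor$ bins, except that the last level may be shorter. There are $O(\log N)$ levels. Apply Lemma 4.3 to each level with $\zeta=\delta$. Put the tails of its set $X$ into one more class, of multiplicity $|X|$, with a pool of size $\varepsilon c$ and volume $(1-\varepsilon)c$.

Every level $B$ other than the last has more than $b_1$ bins, so it needs total multiplicity at most $(1-\delta/3)|B|$. Now consider a level that starts after $s$ bins. Count its multiplicity, that of the earlier levels and of the first $z$ bins, and the bins set aside. The total is at most
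$$\delta s/6+(1-\delta/3)s+\delta z/6\le s .$$
So its classes can be placed on unused bins among the first $s$, all of which have capacity at least $c$. Thus the whole template can be placed on distinct bins, each with capacity at least the width of its class, while avoiding the $w$ bins set aside.

**3. Checking the open class.** All items sent there are tail items, so (T1) holds by (2).

Consider a group with $g$ items outside the base. It exports at most $2\delta g\le\varepsilon g/2$ of them. It has at most $k$ items, so it is absent from at least $g$ bins of the base. By Lemma 4.3(c), it sends at most $m_{\mathrm o}-\varepsilon g/2$ items from the base. Hence (T2) holds.

Since $2\delta m\le4\varepsilon^2k\le4\varepsilon m_{\mathrm o}$, the total size received is at most
$$|X_0|+(1+O(\varepsilon))\varepsilon(k-|X_0|)+2\delta m\le(1+O(\varepsilon))m_{\mathrm o}.$$
So the surviving cheap groups have a $(1+O(\varepsilon))$-conforming assignment to the whole template.

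**4. Selecting groups.** Let $D$ also bound the number of compartments plus the number of groups discarded in Steps 1 and 2. None of these bounds involves $K$. Each size and volume in the template is determined by at most $H+q$ item sizes, so the template can be guessed in quasi-polynomial time. Apply Lemma 2.2(a) to the groups outside $A\cup E$ with profit at most $p$, and then apply Lemma 2.1. This gives the stated profit.

**5. Packing $A$.** Give each bin used by the template a budget of 1 minus the width of its class, and give every other bin a budget of 1. By Step 2, $A$ fits within these budgets. There are two cases, and we try both.

Suppose first that at least $z$ bins outside the base contain no item of $A$ in the optimal packing. Then the $w$ bins set aside contain none, so $A$ fits without $w$ of the unused bins. Apply Lemma 4.1 to the other bins, and give each omitted item one of these $w$ bins.

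Otherwise, the at most $m-k$ items of $A$ occupy more than $m-k-z$ bins. So fewer than $z$ bins contain two or more of them. Guess the contents and budgets of those bins. Place the other items of $A$, one per remaining bin, by bipartite matching. ∎

### 4.3 Combining the solutions

Set $K=\lceil D/\varepsilon\rceil$. If there are cheap groups, then $|E|=K$, and so $Dp\le\varepsilon\,OPT$.

> **Algorithm 2**
> 1. If $m<D$, apply Corollary 2.3 and stop.
> 2. Pack the $q$ most profitable groups, one item per bin.
> 3. Guess $A$ and $E$, and compute the packings of Lemmas 4.2 and 4.4.
> 4. If $q\ge2$, run Algorithm 1 with $\gamma=q-1$.
> 5. Return the best packing found.

Suppose that $m\ge D$, and let $W$ be the profit returned. Step 2 gives at least $P(A)+P(\{G^*\})$, and Lemma 4.2 gives $P(A)+P(E)-P(\{G^*\})$. Lemma 4.4 gives $P(A)$ plus the cheap profit, up to $O(\varepsilon)OPT$. If there are no cheap groups, Step 2 gives this last bound as well. Adding the three bounds,
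$$3W\ge(1-O(\varepsilon))OPT+2P(A).\tag{3}$$

For $q=1$ this is ratio $3+O(\varepsilon)$. For $q\ge2$, Theorem 3.3 gives $W\ge(1-3\varepsilon)OPT-P(A)/(q-1)$. Multiplying this by $2(q-1)$ and adding (3), we get
$$(2q+1)W\ge(2q-1-O(\varepsilon))OPT .$$
Rescaling $\varepsilon$ yields the following.

**Theorem 4.5** *For every fixed integer $q\ge1$ and every fixed $\varepsilon>0$, $\mathrm{GP}(1/q)$ has a deterministic quasi-polynomial-time $\left(\frac{2q+1}{2q-1}+\varepsilon\right)$-approximation.*

## A Hardness Results

We use two NP-hard problems.

- **Numerical matching with target sums** [11, SP17]. We are given positive integers $x_j,y_j,t_j$ for $1\le j\le h$, with $\sum_j(x_j+y_j)=\sum_jt_j$. Decide whether the $x_j$ and the $y_j$ can be permuted so that $x_j+y_j=t_j$ for all $j$.
- **Hypergraph independent set** [5, Lemmas 4.2 and 4.3]. For every $\varepsilon>0$ there is a constant $r$ for which the following is NP-hard. We are given a hypergraph with edges of size at most $r$ and positive vertex weights summing to 1. Distinguish the case in which some independent set has weight at least $1-\varepsilon$ from the case in which every independent set has weight at most $\varepsilon$.

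Reducing the same SAT formula to both problems, we may assume that either both instances are yes-instances or both are no-instances.

**The core construction.** Fix a constant $K\ge2$. The *core groups* are $U_0,\dots,U_K$ and one group $V_v$ for each vertex $v$. Let $\nu$ be their number.

Their items are created in *zones* $1,\dots,Z$. Zone $z$ has a *unit* $\lambda_z$, an *owner* $U_i$, some *participants*, and a set of *positions*, each with an integer *target*. For a position with target $t$, every core group gets one item:

- the owner's item has size $1-\lambda_z(t+1/2)$;
- a participant's item has size a positive integer multiple of $\lambda_z$, specified below;
- every other group's item has size $\lambda_z/(2\nu)$.

Zones are ordered by the index of their owner. Let $X_i$ be the number of positions in zones owned by $U_0,\dots,U_{i-1}$, so that $X_0=0$. There are two types of zones.

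- For each pair $1\le i<i'\le K$, there is a *matching zone* owned by $U_0$, with targets $t_1,\dots,t_h$. Its participants are $U_i$, with item sizes $\lambda_zx_j$, and $U_{i'}$, with item sizes $\lambda_zy_j$.
- For each $0\le i\le K$ and each edge $e$, there is an *edge zone* owned by $U_i$, with $rX_i+1$ positions of target $|e|-1$. Its participants are the groups $V_v$ with $v\in e$, and their items have size $\lambda_z$.

Let $T$ be an integer larger than $r$ and all $x_j,y_j,t_j$, and set $\lambda_z=(4\nu T)^{z-Z-1}$. An owner's item in zone $z$ leaves free space less than $T\lambda_z\le1/(4\nu)$. No item created for a later zone fits into this space, and neither does any item of size at least $1/\nu$.

Let $k_0$ be the total number of positions. Since $K$ is constant, $k_0$ and the encoding length are polynomial.

If the matching instance is solvable and $I$ is an independent set, then $U_0,\dots,U_K$ and the groups $V_v$ with $v\in I$ fit into $k_0$ bins, one per position. Indeed, after permuting items within each matching zone, the participants use at most $\lambda_zt$ in each bin, and the other non-owners use at most $\lambda_z/2$.

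**Lemma A.1** *Consider a packing that contains all items that $U_i$ has as an owner. Say that another core group is* spread *if it has an item in every bin that holds one of these items. Spread groups may also have additional items of size at least $1/\nu$.*

*(a) If $i=0$ and two of $U_1,\dots,U_K$ are spread, then the matching instance is solvable.*

*(b) The vertices $v$ for which $V_v$ is spread form an independent set.*

**Proof:** The owner's items are larger than $1/2$, so they lie in distinct bins. Identify these bins with their positions. Let $z$ be a zone owned by $U_i$, and let $Y$ be the number of positions in earlier zones owned by $U_i$.

A spread group has $X_i+Y$ items created for zones before $z$. Exactly $Y$ of them lie in the bins of the earlier zones owned by $U_i$, since no other item of the group fits there. The bins of zone $z$ accept only items created for zones up to $z$. Hence all but at most $X_i$ bins of zone $z$ receive an item of this group that was created for zone $z$.

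For (a), we have $X_0=0$. Every bin in the matching zone of the two groups therefore receives some $\lambda_zx$ and some $\lambda_zy$ with $x+y\le t+1/2$. By integrality, and since the totals agree, $x+y=t$ in every bin.

For (b), suppose that all groups of an edge $e$ are spread. The edge zone of $e$ owned by $U_i$ has more than $rX_i$ bins, so one of them receives $|e|$ items of size $\lambda_z$. This exceeds its free space $\lambda_z(|e|-1/2)$. ∎

**Theorem A.2** *Let $\alpha<1$ and $\gamma=\lfloor1/\alpha\rfloor$. For every $\varepsilon>0$, it is NP-hard to approximate $\mathrm{GP}(\alpha)$ within $1+1/\gamma-\varepsilon$.*

**Proof:** Use the core construction with no vertices and no edge zones. Then $\nu=K+1$, and $U_0$ has only owner items. Since $(\gamma+1)\alpha>1$, we can choose $m=O(k_0)$ and $k\le\alpha m$ such that $k\ge k_0$ and $\gamma\le m-k+k_0\le\gamma k$.

Add $k-k_0$ items of size $1/K$ to each of $U_1,\dots,U_K$, and give each of these groups profit $1/K$. Take the items of $U_0$ together with $m-k$ new items of size 1. Divide them into $\gamma$ nonempty *blocking* groups, each with at most $k$ items and with profit 1.

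For a yes-instance everything fits, and $OPT=\gamma+1$.

For a no-instance, a solution that omits a blocking group has profit at most $\gamma$. If all blocking groups are packed, then $m-k$ bins are full. Each packed group among $U_1,\dots,U_K$ must use all of the other $k$ bins, and is therefore spread. By Lemma A.1(a), at most one of them is packed. So $OPT\le\gamma+1/K$, and the theorem follows by taking $K$ large. ∎

**Theorem A.3** *For every integer $q\ge1$ and every $\varepsilon>0$, it is NP-hard to approximate $\mathrm{GP}(1/q)$ within $\frac{2q+1}{2q-1}-\varepsilon$.*

**Proof:** Use the full core construction with $m=qk_0$ bins. Give $U_0$ profit 1, each of $U_1,\dots,U_K$ profit $1/K$, and each $V_v$ the weight of $v$. Add $q-1$ blocking groups, each with profit 2 and with $k_0$ items of size 1. Every group has exactly $m/q$ items.

For a yes-instance, $OPT\ge2(q-1)+3-\varepsilon=2q+1-\varepsilon$.

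For a no-instance, a solution that omits a blocking group has profit at most $2(q-2)+3=2q-1$. If all blocking groups are packed, then $k_0$ bins remain, and every packed core group uses all of them. Lemma A.1 bounds the profit from the core groups as follows.

- If $U_0$ is packed, the profit is at most $1+1/K+\varepsilon$.
- If $U_0$ is not packed but some other $U_i$ is, the profit is at most $1+\varepsilon$.
- If no $U_i$ is packed, the profit is at most 1.

Hence $OPT\le2q-1+1/K+\varepsilon$. The theorem follows by taking $K$ large and rescaling $\varepsilon$. ∎

Theorems A.2 and A.3 give the first part of Theorem 1.1, which completes its proof.
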